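\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{fact}[prop]{Fact}
\newtheorem{rem}[prop]{Remark}
\newtheorem{dfn}[prop]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\play}{\mathrm{play}}
\DeclareMathOperator{\poly}{poly}

\title{Maximizing the Chance of Winning Wordle:\\ Approximation versus Time under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of maximizing the probability of winning Wordle, where the alphabet, the words, the prior and the number of guesses are all part of the input. Given an instance of size $N$ with $n$ target words and an integer $\lambda\ge2$, we find a strategy within a factor $2n^{1/\log\lambda}$ of optimal in time $N^{O(\lambda\log n)}$. Assuming the Exponential Time Hypothesis (ETH), this trade-off is optimal up to a constant in the exponent of the ratio. For well-behaved $\tau$ between $\log^2 n$ and a small power of $n$, the best ratio achievable in time $N^{O(\tau)}$ is $n^{\Theta(1/\log\tau)}$, while the best ratio achievable in polynomial time is $n^{\Theta(1)}$. The algorithm works for guessing games with any feedback rule. For these more general games, ETH implies that polynomial time does not suffice to distinguish a game that can always be won from one that can be won on at most $n^\varepsilon$ targets.
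\end{abstract}

\section{Introduction}
\label{sec:intro}

In Wordle, a player tries to name a hidden target word within a limited number of guesses. After each guess, she is told which of its letters are correctly placed, which belong elsewhere in the target, and which are absent. Rosenbaum~\cite{Rosenbaum} proved that when the word lists are part of the input, it is NP-complete to decide whether she can be certain of winning. He then proposed a distributional version of the problem, in which the target is drawn from a known prior and the goal is to win with the largest possible probability.

NP-completeness says little about this goal. It is compatible with an efficient player who wins almost as often as a perfect one. It is equally compatible with a world in which one cannot improve on guessing the likeliest of the $n$ targets, which comes within a factor $n$ of optimal. In this paper we ask how much of the winning probability a computationally bounded player has to give up.

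Assuming the Exponential Time Hypothesis (ETH), we obtain the following answer for Wordle instances of size $N$. The constants hidden by $\Theta$ are absolute.

\begin{center}
\begin{tabular}{lll}
\toprule
Running time & & Best approximation ratio\\
\midrule
$N^{O(1)}$ & & $n^{\Theta(1)}$\\
$N^{O(\log^b n)}$ & (fixed integer $b\ge2$) & $n^{\Theta(1/(b\log\log n))}$\\
$N^{O(n^\beta)}$ & (fixed small rational $\beta>0$) & $2^{\Theta(1/\beta)}$\\
\bottomrule
\end{tabular}
\end{center}

The last two rows are points on a single curve (Corollary~\ref{cor:tradeoff}). The upper bound comes from a recursive algorithm that uses no extra guesses and loses a factor of two each time the set of candidates shrinks by a factor of $\lambda$ (Theorem~\ref{thm:algorithm}). The matching lower bound holds even when the player is promised that a winning strategy exists. It also shows that, for every $\varepsilon>0$, it is NP-hard to distinguish winning probability $1$ from winning probability at most $\varepsilon$ (Theorem~\ref{thm:tradeoff}). The first row requires a different construction (Theorem~\ref{thm:polytime}). Both lower bounds use the uniform prior, and every allowed guess is a possible target.

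Our algorithm uses nothing about Wordle's feedback rule. When arbitrary feedback rules are allowed, the value of quasi-polynomial time is as large as it could be. For every $\varepsilon>0$, ratio $O(n^{\varepsilon})$ is achievable in time $N^{O(\log n)}$, whereas under ETH ratio $n^{1-\varepsilon}$ is not achievable in polynomial time, even for games that have a winning strategy (Theorem~\ref{thm:general}).

\subsection{Related Work}

Independently of~\cite{Rosenbaum}, Lokshtanov and Subercaseaux~\cite{LS} showed that Wordle is NP-hard, and that the worst-case number of guesses is hard to approximate within some constant factor. They also showed that $\abs{\Sigma}$ guesses always suffice over an alphabet $\Sigma$. Exhaustive search therefore solves our problem in polynomial time over any fixed alphabet, so the alphabets in our lower bounds must grow. Cunanan and Thielscher~\cite{CT} treat Wordle as one of a general class of guessing games, and give exact methods for minimizing the expected number of guesses.

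Much is known about approximating the \emph{number} of queries made by a decision tree. For the expected number, the greedy algorithm has a logarithmic ratio~\cite{KPB}, which is best possible for general priors unless $\mathrm{P}=\mathrm{NP}$~\cite{CPR}. With a fixed budget, greedy approximately maximizes the expected mass of the eliminated candidates~\cite{GK}. Neither guarantee concerns the chance of finishing within the budget, and we know of no earlier $n^{1-\Omega(1)}$-approximation for that objective in subexponential time.

Closest to Theorem~\ref{thm:algorithm} is the work of Li, Liang and Mussmann~\cite{LLM}. They approximate the expected number of queries under nearly uniform priors within a constant factor in subexponential time. They too combine greedy steps with exhaustive search, and they too decompose a tree into scales. Our algorithm also follows the recursive greedy method~\cite{Charikar,CP}, and its factor of two arises as in the locally greedy algorithm of Fisher, Nemhauser and Wolsey~\cite{FNW}.

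Closest to Theorems~\ref{thm:polytime} and~\ref{thm:general} are the conditional hardness results for approximating the Littlestone dimension~\cite{MR,Manurangsi}. These concern the existence of complete binary query trees, and they do not provide Wordle feedback. Our two theorems start from the Parameterized Inapproximability Hypothesis~\cite{LRSZ}, which Guruswami et al.~\cite{GLRSW} derived from ETH. We compose it with algebraic set systems, an approach used in parameterized hardness by Lin~\cite{Lin}. The set systems are the polynomial designs of Nisan and Wigderson~\cite{NW} and a variant of the norm graphs of Koll\'ar, R\'onyai and Szab\'o~\cite{KRS}.

\section{Preliminaries}
\label{sec:preliminaries}

We begin with the optimization problem, and then collect the tools used in our reductions. Logarithms are in base two.

\begin{dfn}
A \dft{guessing game} consists of a finite \dft{dictionary} $D$, a \dft{word list} $W\subseteq D$, a \dft{response} $\Omega_w(u)$ for every $w\in W$ and $u\in D$, a rational probability distribution $\mu$ on $W$, and a \dft{game length} $g$. A \dft{strategy} chooses each guess from $D$ as a function of the earlier responses. It \dft{wins on} $w$ if, when answered by $\Omega_w$, it guesses $w$ within $g$ guesses. We write $\opt$ for the largest probability with which a strategy wins on a word drawn from $\mu$.
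\end{dfn}

\begin{dfn}[\cite{Rosenbaum}]
A \dft{Wordle instance} is a guessing game in which $D\subseteq\Sigma^d$ and $\Omega_w(u)\in\set{0,1,2}^d$ is defined as follows. Entry $i$ is $2$ if $u_i=w_i$. Otherwise it is $1$ if
\[
\abs{\set{j\le i : u_j=u_i,\ u_j\ne w_j}}\le\abs{\set{j : w_j=u_i,\ u_j\ne w_j}},
\]
and $0$ if not. We call the instance \dft{plain} if $D=W$ and $\mu$ is uniform.
\end{dfn}

A Wordle instance is given by its lists of words, and a general game by its table of responses. In both cases $N$ is the input size and $n=\abs W\ge2$. We may assume that $g\le n$. An \dft{$\alpha$-approximation} is a strategy that wins with probability at least $\opt/\alpha$. A strategy can be written as a tree with at most $n$ nodes on each of its $g$ levels, and its winning probability can be computed from this tree in polynomial time. To rule out an approximation algorithm, it is therefore enough to show that $\opt$ is hard to estimate.

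Let $R\subseteq W$ and $u\in D$. The \dft{parts} of $u$ in $R$ are the nonempty classes into which the map $w\mapsto\Omega_w(u)$ divides $R\setminus\set u$. Let $\opt(R,h)$ be the largest $\mu$-mass of words of $R$ on which one strategy wins within $h$ guesses. Then $\opt(R,0)=0$, and for $h\ge1$,
\begin{equation}
\label{eqn:recursion}
\opt(R,h)=\max_{u\in D}\Bigl(\mu(R\cap\set u)+\sum_{A\text{ a part of $u$ in }R}\opt(A,h-1)\Bigr).
\end{equation}

\subsection{Features}

We describe our Wordle instances by assigning a set of features to each word. The encoding below is the one that underlies the reduction in~\cite{Rosenbaum}.

\begin{lem}
\label{lem:features}
Let $D$ and $\Phi$ be disjoint finite sets, and let each $u\in D$ have a set $P(u)\subseteq\Phi$ of \dft{features}. In polynomial time, the elements of $D$ can be spelled as distinct words so that for $u\ne w$, the response $\Omega_w(u)$ conveys the set $P(u)\cap P(w)$ and nothing else.
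\end{lem}
\begin{proof}
Use the alphabet $\Phi\cup D$, with one position for each feature and one extra position. The word $u$ has the letter $f$ in position $f$ for each $f\in P(u)$, and the letter $u$ everywhere else. If $u\ne w$, the two words agree exactly on $P(u)\cap P(w)$, and no other letter of $u$ occurs in $w$.
\end{proof}

\subsection{Sources of Hardness}

ETH implies that 3SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ}. We use two further results. The first is a weak form of Feige's hardness result for covering~\cite{Feige}; see~\cite{FLT} for the version with partial covers.

\begin{fact}
\label{fact:cover}
There are a constant $\delta>0$ and a polynomial-time reduction that maps a 3SAT formula to a family $\mathcal S$ of subsets of a set $U$ and an integer $1\le k\le\abs{\mathcal S}$, with the following property. If the formula is satisfiable, then $k$ sets of $\mathcal S$ cover $U$. Otherwise, any $2k$ or fewer sets leave at least $\delta\abs U$ elements uncovered.
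\end{fact}

A \dft{binary CSP} has variables, a set $A$ of labels, and $k$ constraints. Each constraint lists the allowed pairs of labels for two distinct variables. A \dft{projection game} has a simple bipartite graph, label sets $A$ and $B$ for the left and right vertices, and a map $\pi_{iv}\colon A\to B$ for each edge $iv$. The edge is satisfied if $\pi_{iv}$ sends the label of $i$ to the label of $v$. An algorithm is \dft{FPT} in a parameter $k$ if it runs in time $f(k)$ times a polynomial in the input size, for a computable $f$.

\begin{fact}
\label{fact:pih}
Assume ETH.
\begin{enumerate}
\item[(a)] There are constants $\delta\in(0,1)$ and $\Delta$ for which the following holds. Among binary CSPs with $k$ constraints in which every variable occurs exactly $\Delta$ times, no algorithm that is FPT in $k$ distinguishes the satisfiable ones from those in which every labeling violates at least $\delta k$ constraints.
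\item[(b)] Fix $\eta>0$. Among projection games on biregular graphs, no algorithm that is FPT in the number of vertices distinguishes the satisfiable ones from those in which every labeling satisfies less than an $\eta$ fraction of the edges.
\end{enumerate}
\end{fact}

Part (a) is the main theorem of~\cite{GLRSW}, followed by the standard degree reduction with expanders~\cite{PY}. Part (b) follows by passing to the constraint--variable game and applying Rao's parallel repetition theorem~\cite{Rao}, whose rate does not depend on the number of labels. By taking disjoint copies, we may assume in both parts that the parameter exceeds any given constant.

\section{A Generic Approximation Algorithm}
\label{sec:algorithm}

This section establishes our upper bound, which needs no complexity assumption.

\begin{thm}
\label{thm:algorithm}
Given a guessing game and an integer $\lambda\ge2$, let $L=\lceil\log_\lambda n\rceil$. A $2^L$-approximation can be computed deterministically in time $N^{O(\lambda L)}$.
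\end{thm}

Note that $2^L\le2n^{1/\log\lambda}$. The \dft{rank} of a nonempty set $R\subseteq W$ is $\rho(R)=\lceil\log_\lambda\abs R\rceil$. A part of $u$ in $R$ is \dft{large} if it has the same rank as $R$, and \dft{small} otherwise. The guess $u$ is \dft{branching} if it has at least two large parts.

Only a few branching guesses can occur before the rank drops, so we can afford to try all of them. Among the other guesses we pursue only one, namely the guess that earns the most outside its large part. Algorithm~\ref{alg:play} makes this precise. Recording the maximizing guess in each call gives a strategy with at most $h$ guesses that wins on words of $R$ of total mass at least $\play(R,h)$.

\begin{algorithm}[ht]
\caption{$\play(R,h)$, for a nonempty set $R\subseteq W$.\label{alg:play}}
\begin{algorithmic}[1]
\STATE \textbf{if} $h=0$ \textbf{then return} $0$
\STATE \textbf{if} $\abs R=1$ \textbf{then return} $\mu(R)$
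\FORALL{$u\in D$}
\STATE $b(u)\leftarrow\mu(R\cap\set u)+\sum_{A\text{ a small part of }u}\play(A,h-1)$
\ENDFOR
\STATE $C\leftarrow$ the set of branching guesses
\IF{$C\ne D$}
\STATE add to $C$ one non-branching guess $u^*$ that maximizes $b$ among non-branching guesses
\ENDIF
\RETURN $\max_{u\in C}\bigl(b(u)+\sum_{A\text{ a large part of }u}\play(A,h-1)\bigr)$
\end{algorithmic}
\end{algorithm}

The danger in playing $u^*$ is that it separates off words that the optimal strategy meant to handle later. However, a single strategy wins on all such words, and this strategy is still available in every part of $u^*$.

\begin{lem}
\label{lem:ratio}
For every nonempty $R$ and every $h\ge0$, we have $\opt(R,h)\le2^{\rho(R)}\play(R,h)$.
\end{lem}
\begin{proof}
The proof is by induction on $h$. The cases $h=0$ and $\abs R=1$ are immediate, so let $h\ge1$ and $\rho=\rho(R)\ge1$. Take an optimal strategy for $(R,h)$. Let $u$ be its first guess, and let $X\subseteq R$ be the set on which it wins. If $u$ is branching, then $u\in C$, and the claim follows from~\eqref{eqn:recursion} and the inductive hypothesis.

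Otherwise $u^*$ exists, and $b(u)\le b(u^*)$. Let $X_1$ be the set of words of $X$ in the large part of $u$, with $X_1=\varnothing$ if there is no large part. Small parts have rank at most $\rho-1$, so by induction
\[
\mu(X\setminus X_1)\le2^{\rho-1}b(u)\le2^{\rho-1}b(u^*).
\]
All words of $X_1$ give the same response to $u$. Hence one strategy wins on all of them within $h-1$ guesses, and $\mu(X_1\cap A)\le\opt(A,h-1)$ for \emph{every} set $A$. Applying this to the parts of $u^*$, and using induction again, we get
\[
\mu(X_1)\le2^{\rho-1}b(u^*)+2^\rho\sum_{A\text{ a large part of }u^*}\play(A,h-1).
\]
The two bounds add up to at most $2^\rho\play(R,h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Run $\play(W,g)$. Lemma~\ref{lem:ratio} gives the ratio. To bound the time, say that the recursive call on the large part of $u^*$ is free, and that all other recursive calls are paid. Each call makes at most one free call and at most $n\abs D$ paid calls.

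A paid call from a set of rank $\rho$ either lowers the rank or discards a large part, which has more than $\lambda^{\rho-1}$ words. A set of rank $\rho$ has at most $\lambda^\rho$ words, and sets of rank $0$ make no calls. A chain of nested calls therefore contains at most $\lambda$ paid calls per positive rank, and at most $\lambda L$ in total.

A call is determined by its depth, together with the depth, guess and part of each paid call in the chain leading to it. So there are at most $(g+1)(gn\abs D+1)^{\lambda L}$ calls, each of which does a polynomial amount of work.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hardness}

We now prove three lower bounds. The first two are for plain Wordle instances, and the third is for general guessing games.

\subsection{Superpolynomial Time}

Call an integer-valued function $\tau(n)$ \dft{well-behaved} if it is nondecreasing, is computable in time $\poly(n)$, and satisfies $\tau(n^2)\le\tau(n)^2$ for all large $n$. Examples are $\lceil\log n\rceil^b$, $2^{\lceil\sqrt{\log n}\rceil}$ and $\lceil n^\beta\rceil$.

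\begin{thm}
\label{thm:tradeoff}
The following hold for plain Wordle instances.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, it is NP-hard to distinguish $\opt=1$ from $\opt\le\varepsilon$.
\item[(b)] Assume ETH. There is a constant $c>0$ such that for every well-behaved $\tau$ with $\log n\le\tau(n)\le n^c$ for large $n$, no algorithm running in time $N^{O(\tau(n))}$ distinguishes $\opt=1$ from $\opt\le n^{-c/\log\tau(n)}$.
\end{enumerate}
\end{thm}

The reduction makes the player solve $L$ copies of a covering problem out of one budget. In each copy she must cover several hidden elements, so that a partial cover is of little use.

\begin{lem}
\label{lem:product}
There is a constant $a$ with the following property. Given a 3SAT formula with $m\ge2$ clauses and an integer $1\le L\le m$, one can construct a plain Wordle instance with $n_L$ words in time $\poly(n_L)$. It has $\opt=1$ if the formula is satisfiable, and $\opt\le2^{-L}$ otherwise. The sizes satisfy $m^L\le n_L\le m^{aL}$, and $n_L\le n_{L+1}\le n_L^2$ for $L<m$.
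\end{lem}
\begin{proof}
Take $(U,\mathcal S,k)$ and $\delta$ from Fact~\ref{fact:cover}. By replacing all elements with equally many copies, we may assume that $\abs U\ge\max\set{2(mk+1)/\delta,\ 4m\abs{\mathcal S}}$, while $\abs U=\poly(m)$. Put $M=\lceil12/\delta\rceil$ and $g=Lk+1$. A \emph{cell} is an element of $[L]\times[M]$, and its first coordinate is its \emph{row}. We apply Lemma~\ref{lem:features} to two kinds of words.
\begin{itemize}
\item An \emph{array} $w$ has an entry $w_c\in U$ in each cell $c$. Its features are the pairs $(c,w_c)$.
\item A \emph{probe} $(j,S)\in[L]\times\mathcal S$ has the features $(c,e)$ for all $c$ in row $j$ and all $e\in S$. In addition, every two probes share a feature that no other word has.
\end{itemize}
Thus $n_L=\abs U^{LM}+L\abs{\mathcal S}$, which gives the stated bounds on the sizes.

Suppose $k$ sets cover $U$. The player guesses the corresponding $k$ probes in every row. If the secret is a probe, the first guess identifies it. If it is an array, these $Lk$ guesses reveal all of its entries. In either case one more guess wins.

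Now suppose the formula is unsatisfiable. Fix a strategy, and let the secret $w$ be a uniformly random array. At any moment, let $U_c$ be the set of $e\in U$ such that no guess so far has had the feature $(c,e)$. Call $c$ \emph{open} while $w_c\in U_c$, and \emph{closed} afterwards. The responses determine which cells are open. Conditioned on the responses, the entries of the open cells are independent, and $w_c$ is uniform on $U_c$.

Let $\theta=\delta\abs U/2$. Say that $c$ is \emph{closed early} if $\abs{U_c}\ge\theta$ just after the guess that closes it. Define
\[
Z_c=\begin{cases}
\max\set{0,\,1-\theta/\abs{U_c}}&\text{if $c$ is open,}\\
1&\text{if $c$ was closed early,}\\
0&\text{otherwise.}
\end{cases}
\]
Suppose $c$ is open and the next guess reduces $\abs{U_c}$ from $s$ to $s'$. If $s'<\theta$, then $Z_c$ becomes $0$. Otherwise its new expectation is
\[
\frac{s-s'}{s}+\frac{s'}{s}\Bigl(1-\frac{\theta}{s'}\Bigr)=1-\frac\theta s .
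\]
By conditional independence, $\prod_{c\in I}Z_c$ is a supermartingale for every fixed set $I$ of cells. So all cells of $I$ are closed early with probability at most $(1-\delta/2)^{\abs I}$.

A winning play closes every cell and contains at most $Lk$ probes. At least $L/2$ rows therefore receive at most $2k$ probes. Each array that is guessed removes at most one element from $U_c$, so every cell in such a row ends with $\abs{U_c}\ge\delta\abs U-g\ge\theta$ and is closed early. A union bound over sets of rows bounds the probability of winning by
\[
2^L(1-\delta/2)^{ML/2}\le2^Le^{-3L}\le4^{-L}.
\]
The probes make up at most a $4^{-L}$ fraction of the words. Hence $\opt\le2\cdot4^{-L}\le2^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For (a), take $L$ to be a constant in Lemma~\ref{lem:product}.

For (b), put $c=1/(6a)$ and let $m$ be large. Then $\tau(n_1)\le m^{1/3}$. Let $L$ be the largest index with $\tau(n_L)\le m^{1/3}$, and write $n=n_L$. We have $L\le\log n\le m^{1/3}$. Constructing the instance and running the supposed algorithm thus take time $2^{O(m^{2/3})}$.

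By maximality, $\tau(n)^2\ge\tau(n^2)\ge\tau(n_{L+1})>m^{1/3}$. It follows that
\[
\log n\le aL\log m\le6aL\log\tau(n),
\]
so $2^{-L}\le n^{-c/\log\tau(n)}$. The algorithm would therefore decide the formula, contrary to ETH.
\end{proof}

\begin{cor}
\label{cor:tradeoff}
Assume ETH, and let $\tau$ be well-behaved with $\log^2n\le\tau(n)\le n^c$ for large $n$. Then the best approximation ratio achievable for Wordle in time $N^{O(\tau)}$ is $n^{\Theta(1/\log\tau)}$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:algorithm} with $\lambda=\lceil\sqrt\tau\,\rceil$ gives time $N^{O(\tau)}$ and ratio at most $2n^{2/\log\tau}\le n^{3/\log\tau}$. Theorem~\ref{thm:tradeoff} excludes every ratio below $n^{c/\log\tau}$.
\end{proof}

\subsection{Polynomial Time}

Theorem~\ref{thm:tradeoff} leaves room for a ratio of $n^{o(1)}$ in polynomial time. We now exclude this.

\begin{thm}
\label{thm:polytime}
Assume ETH. There is a constant $c>0$ such that no polynomial-time algorithm computes an $n^c$-approximation for plain Wordle instances. The same holds for algorithms that are FPT in $g$.
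\end{thm}

We reduce from a binary CSP, with one stage for each constraint. To complete a stage in a single guess, the player must name labels that satisfy the constraint and are accepted by a hidden seed. She is much more likely to succeed at every stage if she always names the same label for the same variable.

The difficulty is that targets can themselves be guessed. If acceptance were signaled by the presence of a feature, then a target consistent with the earlier responses would share many such features with the secret, and guessing it would expose the seed. We therefore signal \emph{rejection} by extra features. These lie along a line whose direction remains unknown as long as the player's labels are accepted.

\paragraph{The construction.}
Take a binary CSP as in Fact~\ref{fact:pih}(a), with variables $[r]$, labels $A$ and constraints $1,\dots,k$. Note that $r\le2k$. Put $\gamma=\delta/\Delta$ and assume $k\ge32/\gamma$. An \emph{option} for stage $i$ is a pair of labels allowed by constraint $i$. Let
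\[
g=k+2,\qquad F=g\bigl(4(k+1)3^k\bigr)^{g}.
\]
Let $q$ be the least prime with $q\ge\max\{\abs A^{1/k},k^3,4F\}$, and let $p$ be the least prime with $p\ge q^{96/\gamma}$.

Identify the labels with distinct polynomials over $\F_q$ of degree less than $k$. A point of $\F_q^2$ \emph{accepts} a label if it lies on the label's graph. Each label is accepted by exactly $q$ points, and two distinct labels are both accepted by fewer than $k$ points. A \emph{seed} is a tuple $y=(y_v)_{v\in[r]}$ of points of $\F_q^2$. It \emph{passes} an option $(a,a')$ for a constraint on $(v,v')$ if $y_v$ accepts $a$ and $y_{v'}$ accepts $a'$.

By a \emph{line} we mean an affine line in $\F_p^3$ with a direction of the form $(1,s,s')$. There are $p^4$ lines, and $p^2$ of them go through each point. A \emph{flag} is a pair $(x,\ell)$ with $x\in\ell$, so there are $p^5$ flags. We apply Lemma~\ref{lem:features} to three kinds of words. Each word has an \emph{address}, which is a sequence of at most $k$ points of $\F_p^3$.
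\begin{itemize}
\item A \emph{main word} consists of flags $(x_1,\ell_1),\dots,(x_k,\ell_k)$ and a seed $y$. Its address is $x=(x_1,\dots,x_k)$. For each $i$ and each option $\sigma$ for stage $i$, it has the feature $(x_{<i},\sigma,x_i)$. If $y$ does not pass $\sigma$, it also has the features $(x_{<i},\sigma,z)$ for all other $z\in\ell_i$. Finally, it has an \emph{identity feature} that no other main word has.
\item A \emph{stage probe} $(\alpha,\sigma)$ consists of an address $\alpha$ of length $i-1$ and an option $\sigma$ for stage $i$. Its features are $(\alpha,\sigma,z)$ for all $z\in\F_p^3$.
\item A \emph{final probe} consists of an address $\alpha$ of length $k$. Its features are the identity features of all main words with address $\alpha$.
\end{itemize}
Write $Y=p^{5k}q^r$.

\begin{lem}
\label{lem:complete}
If the CSP is satisfiable, then some strategy wins on at least $Y$ words.
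\end{lem}
\begin{proof}
Fix a satisfying labeling, with options $\sigma_1,\dots,\sigma_k$. Exactly $Y$ main words have a seed that accepts the label of every variable. For such a secret, the probe $(x_{<i},\sigma_i)$ reveals $x_i$. After $k$ probes the player knows $x$. The final probe then identifies the secret, and the next guess wins.
\end{proof}

\begin{lem}
\label{lem:sound}
If every labeling violates at least $\delta k$ constraints, then every strategy wins on at most $2FYq^{-\gamma k/4}$ main words.
\end{lem}
\begin{proof}
Fix a strategy, and let it play against a main word $w$ on which it wins. We follow the play up to and including the first guess whose address is the full address $x$ of $w$. Along the way we \emph{mark} some of the points $x_i$ and lines $\ell_i$ of $w$; initially none is marked. For a guess $u$, let $j-1$ be the length of the longest common prefix of $x$ and the address of $u$. We apply the following rules in order.
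\begin{enumerate}
\item[R1.] For each $i<j$ such that $x_i$ is unmarked, mark $x_i$ and $\ell_i$.
\item[R2.] Suppose $u$ is a main word, with lines $\ell'_1,\dots,\ell'_k$. For each $i\le\min\set{j,k}$ such that $\ell_i$ is unmarked and $\ell_i\cap\ell_i'$ contains a point other than a marked $x_i$, mark $x_i$ and $\ell_i$.
\item[R3.] Suppose $j\le k$. If $u$ is a stage probe $(x_{<j},\sigma)$, mark $x_j$ when $y$ passes $\sigma$, and mark $\ell_j$ when it does not. If $u$ is a main word and $\ell_j$ is marked, mark $x_j$.
\end{enumerate}
Stage $i$ is \emph{lucky} if R1 or R2 ever marks it, which can happen at most once. It is \emph{clean} if $\ell_i$ is never marked. A variable is \emph{exposed} if it occurs in the constraint of a stage that is not clean.

The \emph{script} of $w$ records, for each guess, the number $j$, the stages marked by R1 and by R2, and which of the three cases of R3 applied, if any. There are at most $F$ scripts. The script determines which stages are lucky and which are clean.

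\begin{description}
\item[Claim 1.] The response to each guess but the last is determined by the guess, the script, the values marked up to and including that guess, and the points $y_v$ of the exposed variables.

\item[Proof of Claim 1.] Here $j\le k$, so no identity feature is shared. A probe shares no feature with $w$ unless it has the form $(x_{<j},\sigma)$. In that case its response is $\set{x_j}$ or $\ell_j$, and R3 marks this value.

Let $u$ be a main word. It can share features with $w$ only at stages $i\le j$. If $\ell_i$ is marked, then so is $x_i$, by R1 or R3. Both variables of the stage are then exposed, so all features of $w$ at stage $i$ are determined. If $\ell_i$ is unmarked, then by R2 a shared feature must have the form $(x_{<i},\sigma,x_i)$ with $x_i$ marked. The word $w$ has all features of this form, whatever its seed.

\item[Claim 2.] If $s$ stages are lucky, then at most $2s+2$ stages are not clean. At each clean stage, some guess is a stage probe whose option $y$ passes.

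\item[Proof of Claim 2.] After the last guess, all points $x_i$ are marked, by R1. At a clean stage, only a probe with a passing option can have marked $x_i$. Suppose $t$ stages are neither clean nor lucky. At each of them, the point and the line were marked by two separate applications of R3. Each guess applies R3 at most once, so $(k-s-t)+2t\le g=k+2$. Hence $s+t\le2s+2$.
\end{description}

It now suffices to show that each script belongs to at most $Yq^{-\gamma k/4}$ words. Fix a script, and let $s$ be its number of lucky stages.

\emph{Case 1: $s\ge\gamma k/32$.} Fix the seed, and choose the $k$ flags independently and uniformly. Consider the following experiment. We run the strategy, and we look at a point or line only when the script says that it is marked. We compute the responses as in Claim~1. Whenever the script invokes R1 or R2 at stage $i$, we check only the coincidence required at that stage. For R1, this is that $x_i$ equals the $i$th point of the guessed address. For R2, it is that $\ell_i$ meets $\ell_i'$ in a point other than a marked $x_i$. We abort if a check fails, or if the guess is not of the kind the script requires. If the flags really produce this script, the experiment reproduces the play and does not abort.

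Just before a check at stage $i$, the guess is already determined, and flag $i$ is uniform subject to what we have seen of it. The check succeeds with probability at most $1/p$:
\begin{itemize}
\item For R1, we have seen at most the line, so $x_i$ is uniform on at least $p$ points.
\item For R2, if we have seen nothing, then at most $p\cdot p^2$ of the $p^4$ lines meet $\ell_i'$. If we have seen $x_i$, then at most $p$ of the $p^2$ lines through $x_i$ meet $\ell_i'$ in another point.
\end{itemize}
Summing over the seeds, the script belongs to at most $q^{2r}p^{5k}p^{-s}$ words. Since $p^s\ge q^{3k}$ and $r\le2k$, this is at most $Yq^{-k}$.

\emph{Case 2: $s<\gamma k/32$.} By Claim~2, the number $e$ of exposed variables is at most $4s+4\le\gamma k/4$. Fix all flags, and fix $y_v$ for each exposed $v$. There are $p^{5k}q^{2e}$ ways to do so. By Claim~1, all the guesses are now determined. By Claim~2, so is an option for each clean stage that $y$ must pass.

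A variable that is not exposed occurs only in clean stages, and so it receives at least one label from these options. Let $f$ be the number of such variables that receive two or more distinct labels. Giving each of the others its unique label satisfies all constraints among them. Therefore $\Delta(e+f)\ge\delta k$, and $f\ge3\gamma k/4$.

There are at most $k\le q^{1/3}$ choices for $y_v$ if $v$ receives two labels, and at most $q$ choices if it receives one. So the script belongs to at most
\[
p^{5k}q^{2e}\cdot q^{r-e}\cdot q^{-\frac23\cdot\frac{3\gamma k}4}=Yq^{e-\gamma k/2}\le Yq^{-\gamma k/4}
\]
words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytime}]
The number of probes is at most $(k\abs A^2+1)p^{3k}\le q^{3k}p^{3k}\le Yq^{-k}$. In the situation of Lemma~\ref{lem:sound}, every strategy therefore wins on at most
\[
3FYq^{-\gamma k/4}<Yq^{-\gamma k/8}
\]
words in total. Compared with Lemma~\ref{lem:complete}, this is a gap of more than $q^{\gamma k/8}$.

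By Bertrand's postulate, $n\le2p^{5k}q^{2r}\le q^{O(k/\gamma)}$. So the gap exceeds $n^c$ for a constant $c=\Omega(\gamma^2)$. Also $q^k\le2^{O(k^3)}\abs A$, so the instance is constructed in time $2^{O(k^3/\gamma)}\abs A^{O(1/\gamma)}$. As $\gamma$ is a constant and $g=k+2$, an $n^c$-approximation algorithm that is FPT in $g$ would contradict Fact~\ref{fact:pih}(a).
\end{proof}

\subsection{General Guessing Games}

With an arbitrary feedback rule, guessing a wrong target need not reveal anything. In this setting, the trivial ratio $n$ is essentially the best possible in polynomial time.

\begin{thm}
\label{thm:general}
Assume ETH, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm, and no algorithm that is FPT in $g$, distinguishes guessing games with $\opt=1$ from those with $\opt\le n^{-1+\varepsilon}$. This holds even when $\mu$ is uniform and $N\le\poly(n)$.
\end{thm}

We need many functions with a small range, any $t$ of which nearly determine their argument. Let $Q$ be a prime power. For $\alpha\in\F_{Q^K}$ and a polynomial $w$ over $\F_Q$ of degree less than $t$, define
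\[
h_\alpha(w)=\prod_{j=0}^{K-1}w\bigl(\alpha^{Q^j}\bigr).
\]
This is the norm of $w(\alpha)$, so it lies in $\F_Q$.

\begin{lem}
\label{lem:norm}
Let $\alpha_1,\dots,\alpha_t\in\F_{Q^K}$ be pairwise non-conjugate over $\F_Q$, and let $\phi_1,\dots,\phi_t\in\F_Q$. At most $K^t$ polynomials $w$ of degree less than $t$ satisfy $h_{\alpha_i}(w)=\phi_i$ for all $i$.
\end{lem}
\begin{proof}
Over the algebraic closure, each $h_{\alpha_i}$ is a form of degree $K$ in the $t$ coefficients of $w$. Consider the equations $h_{\alpha_i}(w)=\phi_iz^K$ in projective $t$-space. A solution with $z=0$ would be a nonzero polynomial of degree less than $t$ that vanishes at some conjugate of each $\alpha_i$. It would have $t$ distinct roots, which is impossible. The solution set thus misses a hyperplane, so it is finite. By B\'ezout's theorem it has at most $K^t$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
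Put $\xi=\varepsilon/4$, $m=\lceil3/\xi\rceil$ and $\eta=\xi^2/(4m)$. Take a projection game as in Fact~\ref{fact:pih}(b), with left vertices $[k]$ and right vertices $[r]$, where $k\ge1/\xi$. A \emph{key} is a pair $(v,b)\in[r]\times B$. The keys \emph{of} $(i,a)\in[k]\times A$ are the pairs $(v,\pi_{iv}(a))$, where $v$ ranges over the neighbors of $i$.

Set $t=mr$, $K=2t$ and $g=rk+k+1\le3rk$. Let $Q$ be the least power of $2^k$ with
\[
Q^t\ge\max\bigl\{k\abs A,\ r\abs B,\ (2^gK^t)^{1/\xi}\bigr\}.
\]
The field $\F_{Q^K}$ has at least $Q^K/K\ge Q^t$ conjugacy classes over $\F_Q$. We can thus assign pairwise non-conjugate elements to the keys, and we write $h_\kappa$ for the function belonging to the key $\kappa$.

The word list $W$ consists of the $n=Q^t$ polynomials over $\F_Q$ of degree less than $t$. Write each element of $\F_Q$ as $k$ blocks of $(\log Q)/k$ bits, and each word as $k$ blocks of $(\log n)/k$ bits. There are three kinds of guesses.
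\begin{itemize}
\item A word of $W$ reveals only whether it is the secret $w$.
\item A \emph{slow} guess $(\kappa,j)$ returns block $j$ of $h_\kappa(w)$.
\item A \emph{fast} guess consists of a pair $(i,a)$ and a value $\phi_\kappa\in\F_Q$ for each of its keys $\kappa$. It \emph{succeeds} if $h_\kappa(w)=\phi_\kappa$ for all of these keys, and then it returns block $i$ of $w$. Otherwise it returns $\bot$.
\end{itemize}
There are at most $n+kr\abs B+k\abs AQ^r\le\poly(n)$ guesses. Moreover, $n$ is at most a computable function of $k+r$ times the size of the projection game. So the construction is FPT in $k+r$.

If the projection game is satisfiable, the player uses $rk$ slow guesses to learn $h_\kappa(w)$ for the $r$ keys of a satisfying labeling. Then $k$ fast guesses reveal $w$, and she guesses it. Hence $\opt=1$.

Now suppose every labeling satisfies less than an $\eta$ fraction of the edges. A set of keys \emph{unlocks} $i$ if it contains all the keys of $(i,a)$ for some $a$. We claim that a set of fewer than $t$ keys unlocks at most $\xi k$ vertices. Suppose it unlocks more. The right vertices that have more than $2m/\xi$ keys in the set form at most a $\xi/2$ fraction of $[r]$. By biregularity, at least a $\xi/2$ fraction of the edges join an unlocked vertex to a right vertex with at most $2m/\xi$ keys. Give each unlocked vertex a label that unlocks it, and label each right vertex according to one of its keys, chosen at random. In expectation this satisfies at least a $(\xi/2)\cdot\xi/(2m)=\eta$ fraction of the edges, a contradiction.

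Fix a strategy. Cut each play short as soon as its successful fast guesses involve at least $t$ distinct keys. By the claim, the resulting transcript reveals at most $\xi k+1\le2\xi k$ distinct blocks of $w$. We encode it by one success bit per guess, the answers to the slow guesses, and each block of $w$ when it first appears. This code is prefix-free, and its length is at most
\[
g+3r\log Q+2\xi\log n\le g+3\xi\log n.
\]
So there are at most $2^gn^{3\xi}$ transcripts. One that was cut short belongs to at most $K^t$ words, by Lemma~\ref{lem:norm}. Any other accounts for at most one win. The strategy therefore wins on at most $2^gK^tn^{3\xi}\le n^{\varepsilon}$ words.
\end{proof}

\section{Conclusion and Questions}
\label{sec:conclusion}

Under ETH, we have determined the best approximation ratio for the winning probability in Wordle up to a constant in its exponent. This holds for polynomial time, and for well-behaved time bounds from $N^{O(\log^2n)}$ to $N^{O(n^c)}$. Several questions remain.

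\begin{enumerate}
\item What is the right exponent for Wordle in polynomial time? The constant in Theorem~\ref{thm:polytime} is small, and the games of Theorem~\ref{thm:general} are not Wordle instances. Does the extra information carried by guessed targets allow a ratio of $n^{1-\Omega(1)}$?
\item Theorem~\ref{thm:polytime} does not come with the promise that a winning strategy exists. Under this promise, can a polynomial-time Wordle player win with probability $n^{-o(1)}$?
\item Ratio $O(n^\varepsilon)$ is achievable in time $N^{O(\log n)}$ for every fixed $\varepsilon>0$. Is it achievable in time $N^{o(\log n)}$?
\end{enumerate}

\end{document}
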